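\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\esc}{\mathrm{esc}}
\newcommand{\nm}[1]{\|#1\|_+}

\begin{document}

\title{\bf Minimizing Defaults in Eisenberg--Noe Networks\\ with a Polylogarithmic Budget Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator with a limited amount of cash wants to leave as few banks in default as possible. We study this problem in the one-period Eisenberg--Noe model, with known balance sheets, proportional payments and no bankruptcy costs. The problem is NP-hard, and has so far been treated by heuristics and integer programming. We give a deterministic polynomial-time algorithm which, on every such network, leaves no more defaults than the best allocation of a budget $C$. It spends $O(\log^6(D+2))\,C$, where $D$ is the optimal number of defaults. Likewise, the least cash that limits the number of defaults to $D$ can be approximated within $O(\log^6(D+2))$, whatever the size of the network. Some overhead is unavoidable, even on acyclic networks. No constant factor suffices unless $\mathrm P=\mathrm{NP}$, and with $N$ banks the factor $(\log N)^{1-\epsilon}$ does not suffice unless NP has quasi-polynomial-time algorithms. Under the latter assumption, the number of defaults cannot be approximated within $2^{(\log N)^{1-\epsilon}}$ if the budget must be respected exactly. In contrast, a budget of $(1+\delta)C$ allows the factor $1+1/\delta$.
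\end{abstract}

\section{Introduction}

Cash given to a distressed bank goes on to its creditors, and then to theirs, so one dollar can help to rescue many institutions. Li, Lin, Peleato-Inarrea and Pollak~\cite{LLPP} asked how to exploit this in the clearing model of Eisenberg and Noe~\cite{EN}. They showed that allocating a budget to minimize weighted unpaid liabilities, their Problem~I, is a linear program. Counting failures turned out to be harder.
\begin{enumerate}
\item[]{\bf Problem II:} Given a budget $C$, find a cash injection that attains the smallest possible number of defaults, $N_d^*(C)$.
\end{enumerate}
For this problem they proposed two heuristics. For their Problem~III, whose objective adds weighted defaults to weighted unpaid liabilities, they gave a mixed-integer program. A regulator who starts from a stability target faces the inverse question.
\begin{enumerate}
\item[]{\bf Problem II-capital:} Given $D$, find the cheapest injection that leaves at most $D$ defaults. Its cost is denoted by $C^*(D)$.
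\end{enumerate}

We determine, up to the exponent of the logarithm, how much extra cash an efficient algorithm needs in order to match the optimum. Throughout, the balance sheets are known, payments are proportional, cash is divisible, and there are no bankruptcy costs. The network may have any topology. Table~\ref{tb:results} lists the results. The main one is Theorem~\ref{thm:main}, which attains $N_d^*(C)$ defaults with a polylogarithmic multiple of the budget and approximates Problem~II-capital within $O(\log^6(D+2))$. It extends to Problem~III with polynomially bounded integer default weights.

\begin{table}[h]
\caption{Polynomial-time guarantees for $N$ banks, with $D=N_d^*(C)$. The impossibility results hold for every fixed $\epsilon\in(0,1)$, assuming that NP has no quasi-polynomial-time algorithms.}
\label{tb:results}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
\textsc{cash spent} & \textsc{defaults} & \textsc{status}\\
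\hline
$C$ & $2^{(\log N)^{1-\epsilon}}D$ & impossible (Theorem~\ref{thm:exact})\\
$(1+\delta)C$ & $(1+1/\delta)D$ & achievable (Theorem~\ref{thm:lp})\\
$(\log N)^{1-\epsilon}C$ & $D$ & impossible (Theorem~\ref{thm:lower})\\
$O(\log^6(D+2))\,C$ & $D$ & achievable (Theorem~\ref{thm:main})\\
\hline
\end{tabular}
\end{center}
\end{table}

The central difficulty is that a solvent bank keeps its surplus. Two examples without external assets show the consequences. First, let banks 1 and 2 each owe \$1 to bank 3, which owes \$1 to a fourth bank. Rescuing $\{3\}$, $\{1,3\}$ or $\{2,3\}$ costs \$1, and rescuing $\{1,2,3\}$ costs \$2. Thus the rescue cost is not submodular. Second, take a chain whose debts alternate between \$2 and \$1. One dollar lets every bank pay at least half of its debt, but rescuing all of them costs about $N/2$. Thus approximate solvency cannot be turned into solvency by scaling the injection.

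Our algorithm therefore follows the unpaid liabilities of each bank across many scales. A linear relaxation treats them as random variables, and each dyadic quantile defines a metric on the banks. We show that a small ball can be brought close to solvency at cost $O(C)$, and that little cash has to cross between well-separated sets. Combining two consecutive metrics yields a set of banks that can be rescued fully at a low price per bank.

\subsection{Related Literature}

Problem~II goes back to~\cite{LP,LLPP}. Egressy and Wattenhofer~\cite{EW} proved that it is NP-hard without bankruptcy costs. With bankruptcy costs they also proved that the number of rescued banks is hard to approximate, and they proposed approximation algorithms as the next step. Other hardness results with bankruptcy costs appear in~\cite{JP,KKZ}. Papachristou and Kleinberg~\cite{PK} consider indivisible bailouts of prescribed sizes. They approximate linear objectives and prove inapproximability for the number of solvent nodes. We know of no earlier nontrivial approximation guarantee for Problem~II or Problem~II-capital on general networks, and of no superconstant lower bound for either.

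In the special case where no defaulting bank has positive book equity, the cost of rescuing a set is proportional to the probability that a random walk hits it. This case is close to the safe zone problem of Cohen, Mansour and Moshkovitz~\cite{CMM}, who lose a factor of about two in both size and escape probability. Related size-constrained problems on undirected graphs have logarithmic approximations~\cite{Ra,RST,BFK}. Those results rely on the structure of cuts or of reversible walks, which is absent here.

Several of our tools are known. The scaling argument of Theorem~\ref{thm:lp} follows the bicriteria algorithms for unbalanced cuts~\cite{HKPS} and chance-constrained covering~\cite{XA}. The main relaxation is of Sherali--Adams type~\cite{SA}. Its analysis uses subadditivity of conditional value-at-risk~\cite{RU}, ball growing~\cite{Aw}, and entropy as a potential, as in~\cite{RT}. The lower bound on the budget uses a tensorization argument in the spirit of Dinur and Steurer~\cite{DS}.

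\subsection{Outline of the Paper}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:lp} treats a slightly enlarged budget. Section~\ref{sec:main} develops the main algorithm. Section~\ref{sec:hard} proves the two lower bounds, using an inequality established in Appendix~\ref{app:ineq}.

\section{Model and Notation}\label{sec:model}

There are $N$ banks. Bank $i$ has external assets $e_i\ge0$ and owes $L_{ij}\geq 0$ to bank $j$. Its total debt is $\bar p_i=\sum_jL_{ij}$. We put $\Pi_{ij}=L_{ij}/\bar p_i$, or $0$ if $\bar p_i=0$. All data are rational numbers written in binary. Vector inequalities and positive parts are componentwise.

After an injection $c\ge0$, the banks pay according to the greatest clearing vector $p(c)$. This is the greatest vector with $0\le p\le\bar p$ and $p\le\Pi^Tp+e+c$, and it satisfies $p=\min\{\bar p,\Pi^Tp+e+c\}$~\cite{EN}. Bank $i$ defaults if $p_i(c)<\bar p_i$. Table~\ref{tb:notation} gives the remaining notation.

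\begin{table}[h]
\caption{Notation. Vectors are indexed by $V$.}
\label{tb:notation}
\begin{center}
\begin{tabular}{|l|l|}
\hline
$V$, $n$ & the set of banks that default when $c=0$, and its size\\
$u$ & their unpaid liabilities, $\bar p-p(0)$\\
$P$ & the restriction of $\Pi$ to $V\times V$\\
$x(c)$ & the additional payments, $p(c)-p(0)$\\
$\partial z$ & $z-P^Tz$\\
$\nm z$ & $\one^T(\partial z)^+$, the cash needed to support additional payments $z$\\
$R(B)$ & the least total injection that rescues every bank of $B\subseteq V$\\
\hline
\end{tabular}
\end{center}
\end{table}

The function $\nm\cdot$ is subadditive and positively homogeneous. Since the rows of $P$ sum to at most one, $\one^T\partial z\geq 0$ for $z\geq0$. Hence
\begin{equation}\label{eq:neg}
\nm{-z}\le\nm z\qquad\text{for }z\ge0.
\end{equation}
By \emph{the walk} we mean the Markov chain on $V$ that moves from $i$ to $j$ with probability $P_{ij}$ and dies with the remaining probability.

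\begin{lemma}\label{lem:model}
The vector $x(c)$ is the greatest $x$ with $0\le x\le u$ and $\partial x\le c$. The walk dies almost surely.
\end{lemma}
\begin{proof}
We have $p(c)\ge p(0)$. A vector $p$ between $p(0)$ and $\bar p$ agrees with $p(0)$ outside $V$, and satisfies $p\le\Pi^Tp+e+c$ there automatically. On $V$ we have $p(0)=\Pi^Tp(0)+e$, so the inequality becomes $\partial(p-p(0))\le c$. This proves the first claim. If the walk could survive forever, there would be a nonzero $z\ge0$ with $\partial z=0$. A small multiple of $z$ would contradict $x(0)=0$.
\end{proof}

Thus $x(c)$ is nondecreasing in $c$, injections outside $V$ are useless, and
\[
R(B)=\min\{\nm x:\ 0\le x\le u,\ x_i=u_i\text{ for }i\in B\}
\]
is the value of a linear program. The sum of two injections rescues every bank that either of them rescues.

Integer default weights $s_i\ge1$ can be simulated by chains. Replace each $i\in V$ by banks $i_1,\dots,i_{s_i}$, all with unpaid liability $u_i$. The first receives the incoming links of $i$, the last has its outgoing links, and each bank but the last pays only its successor.

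\begin{lemma}\label{lem:chain}
For every budget, the least number of defaults in the expanded network equals the least total weight of defaults in the original one. Injections can be converted in both directions in polynomial time without increasing the cost or the objective.
\end{lemma}
\begin{proof}
Injecting $c_i$ into $i_1$ lets every bank of that chain pay $x_i(c)$. Conversely, given an injection in the expanded network, give $i$ all the cash of its chain. Summing the inequalities $\partial x\le c$ along each chain shows that the payments of the last banks are feasible in the original network. Payments do not decrease along a chain, so $i$ is rescued whenever some bank of its chain was.
\end{proof}

\section{Approximating the Number of Defaults with One LP}\label{sec:lp}

The following linear program has a common injection $c$ and a separate payment vector $x^i$ for each bank $i\in V$:
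\begin{align}
&\min\ \sum_{i\in V}(1-y_i)\label{eq:lp}\\
&\text{subject to}\nonumber\\
&\one^Tc\le C,\quad c\ge0,\nonumber\\
&0\le y_i\le1,\quad 0\le x^i\le y_iu,\quad x^i_i=y_iu_i,\quad\partial x^i\le c\qquad\text{for }i\in V.\nonumber
\end{align}

\begin{thm}\label{thm:lp}
Assume proportional payments and no bankruptcy costs. Let $c$ be optimal in~(\ref{eq:lp}), and let $\delta>0$. Then the injection $(1+\delta)c$ leaves at most $(1+1/\delta)N_d^*(C)$ defaults.
\end{thm}
\begin{proof}
Let $c^*$ solve Problem~II. Take $y_i=1$ for the banks it rescues, $y_i=0$ for the others, and $x^i=y_ix(c^*)$. This shows that the value of~(\ref{eq:lp}) is at most $N_d^*(C)$.

Now consider an optimal solution. If $y_i\ge1/(1+\delta)$, then $0\le x^i/y_i\le u$ and $\partial(x^i/y_i)\le(1+\delta)c$, so $i$ is rescued by Lemma~\ref{lem:model}. Every other bank contributes more than $\delta/(1+\delta)$ to the objective.
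\end{proof}

To guarantee $N_d^*(C)$ defaults in this way, one needs $\delta$ of order $N_d^*(C)$. The next section reduces this overhead from linear to polylogarithmic.

\section{Attaining the Optimal Number of Defaults}\label{sec:main}

The algorithm works in rounds. The input to a round is a budget $C>0$, a set $U\subseteq V$ and an integer $k\ge1$ such that some $k$ banks of $U$ can be rescued with $C$. The round finds a subset of $U$ that costs not much more than $C$ in total, and not much more than $C/k$ per bank. Set
\[
\lambda=\lceil\log_2|U|\rceil+2,\qquad \varepsilon=\frac1{24\lambda},\qquad \eta=\frac{\varepsilon^2}{24\lambda2^\lambda}.
\]

\subsection{A Linear Relaxation}\label{sec:relax}

We label each bank by its unpaid liabilities, rounded up to a geometric grid. The labels are $0$ and $(C/n)(1+\eta)^j$ for $j=1,2,\dots$, up to the first such value that is at least $\max_iu_i$. There are polynomially many labels, each of polynomial bit length. For a set $S\subseteq V$ with labels $\sigma=(\sigma_i)_{i\in S}$, consider the constraints
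\begin{equation}\label{eq:local}
\begin{gathered}
0\le x\le u,\qquad c\ge0,\qquad\one^Tc\le2C,\qquad\partial x\le c,\\
\sigma_i/(1+\eta)\le u_i-x_i\le\sigma_i\quad\text{for }i\in S.
\end{gathered}
\end{equation}
For each $S$ with $|S|\le3$ and each $\sigma$, the relaxation has a scalar variable $\pi_{S,\sigma}\ge0$ and vector variables $x_{S,\sigma},c_{S,\sigma}$. It requires the following.
\begin{itemize}
\item The pair $(x_{S,\sigma},c_{S,\sigma})$ satisfies~(\ref{eq:local}) with all constant terms multiplied by $\pi_{S,\sigma}$.
\item Summing $(\pi_{S,\sigma},x_{S,\sigma},c_{S,\sigma})$ over the label of one bank $j\in S$ gives the corresponding variables of $S\setminus\{j\}$. Also, $\pi_\emptyset=1$.
\item $\sum_{i\in U}y_i\ge k$, where $y_i=\pi_{\{i\},0}$.
\end{itemize}
This linear program has polynomial size. To see that it is feasible, take an injection of at most $C$ that rescues $k$ banks of $U$. Wherever $u_i-x_i\le C/n$, add this difference to both $x_i$ and $c_i$. The total injection is now at most $2C$, and every bank has a valid label. Give these labels probability one.

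Fix any feasible solution. For each $S$ it defines a probability space. With probability $\pi_{S,\sigma}$, the random labels $(\xi_i)_{i\in S}$ equal $\sigma$ and $(x,c)=(x_{S,\sigma},c_{S,\sigma})/\pi_{S,\sigma}$. Every outcome satisfies~(\ref{eq:local}). If $h$ is a function of at most three labels, then $\E h$, $\E[hx]$ and $\E[hc]$ are the same in all spaces that contain those labels. We use only expectations of this form. Write $\bar c=\E c$. By Lemma~\ref{lem:model},
\begin{equation}\label{eq:tilt}
h\ge0,\quad\E h=1,\quad\E[hc]\le c'\qquad\Longrightarrow\qquad\E[hx]\le x(c').
\end{equation}

Banks with $y_i<2^{1-\lambda}$ contribute less than $1/2$ to $\sum_{i\in U}y_i$. Hence, for some $m\in\{0,\dots,\lambda-1\}$, the set
\[
K=\{i\in U:\ 2^{-m}\le y_i<2^{1-m}\}
\]
contributes at least $k/(2\lambda)$. Fix such an $m$. Then
\begin{equation}\label{eq:bucket}
1\le2^m\le4\lambda|K|/k.
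\end{equation}
Let $X=x(2^{m+3}\bar c)$. Applying~(\ref{eq:tilt}) to $h=\I_{\xi_i=0}/y_i$ for each $i\in K$, we obtain
\begin{equation}\label{eq:X}
X_i=u_i\ \text{ for }i\in K,\qquad\nm X\le2^{m+4}C.
\end{equation}
So $K$ can be rescued at a good price per bank, but the total may far exceed $C$. We will divide a large part of $K$ into sets that can be rescued separately.

\subsection{Quantiles and Metrics}

Let $q_i:(0,1)\to[0,\infty)$ be the nondecreasing quantile function of $\xi_i$. For $l\ge0$, define the averaged quantile
\[
\Delta_i^l=2^{l+1}\int_{2^{-l-1}}^{2^{-l}}q_i(s)\,ds.
\]
It is nonincreasing in $l$, and $\Pr(\xi_i<\Delta_i^l)\le2^{-l}$. For $i\in K$ we have $\Delta_i^m=0$, and $\Delta_i^l>0$ when $l<m$. For $i,j\in K$ and $0\le l<m$, put
\[
f_i^l=(\Delta_i^l-\xi_i)^+,\qquad\bar f_i^l=\E f_i^l,\qquad\mu_i^l=f_i^l/\bar f_i^l,\qquad d_l(i,j)=\tfrac12\E|\mu_i^l-\mu_j^l|.
\]
Since $\xi_i=0$ with probability at least $2^{-m}$,
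\begin{equation}\label{eq:mu}
\bar f_i^l\ge2^{-m}\Delta_i^l,\qquad0\le\mu_i^l\le2^m.
\end{equation}
Any three labels have a joint law, so $d_l$ is a pseudometric. We also set $\mu_i^{-1}=1$ and $d_{-1}=0$.

The first lemma shows that a single cheap injection brings an entire ball to the next quantile.

\begin{lemma}\label{lem:ball}
Let $t\in K$ and $-1\le l<m$. There is a vector $z$ with $0\le z\le X$ and $\nm z\le16C$ such that $u_i-z_i\le\Delta_i^{l+1}$ for every $i\in K$ with $d_l(t,i)\le1/8$.
\end{lemma}
\begin{proof}
Take $z=x(8\E[\mu_t^lc])$. The injection totals at most $16C$, and $z\le X$ because $\mu_t^l\le2^m$.

Let $G$ be the event $\xi_i\le\Delta_i^{l+1}$. We claim that $\E[\mu_i^l\I_G]\ge1/4$. Represent $\xi_i$ as $q_i(s)$ with $s$ uniform on $(0,1)$. Then $G$ contains $\{s<2^{-l-2}\}$, which settles the case $l=-1$. For $l\ge0$, the variable $\mu_i^l$ is nonincreasing in $s$, vanishes for $s>2^{-l}$, and has integral one. Its integral over $(0,2^{-l-2})$ is therefore at least $1/4$.

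It follows that $\E[\mu_t^l\I_G]\ge1/4-d_l(t,i)\ge1/8$. The function $h=\mu_t^l\I_G/\E[\mu_t^l\I_G]$ has mean one and is at most $8\mu_t^l$. By~(\ref{eq:tilt}),
\[
u_i-z_i\le\E[h(u_i-x_i)]\le\E[h\xi_i]\le\Delta_i^{l+1}.\qedhere
\]
\end{proof}

The quantiles are defined one bank at a time. The next lemma shows that they nevertheless nearly respect the flow of cash through the network.

\begin{lemma}\label{lem:Z}
For every $l\ge0$ there is a vector $Z$ with $\nm{-Z}\le2^{l+3}C$ and $|u_i-Z_i-\Delta_i^l|\le2\eta\Delta_i^l$ for all $i\in V$.
\end{lemma}
\begin{proof}
For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the set of functions $h$ of a single label, of any bank, with $0\le h\le1$ and $\E h=\alpha$. Define
\[
Y_i(\alpha)=\frac1\alpha\max_{h\in\mathcal H_\alpha}\E[hx_i],\qquad Q_i(\alpha)=\frac1\alpha\int_0^\alpha q_i(s)\,ds.
\]
Multiply $x_i\le c_i+\sum_jP_{ji}x_j$ by the maximizer for $i$ and take expectations. This gives $\partial Y(\alpha)\le\bar c/\alpha$, so $\nm{Y(\alpha)}\le2C/\alpha$.

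The minimum of $\E[h\xi_i]$ over $\mathcal H_\alpha$ is $\alpha Q_i(\alpha)$, and it is attained by a function of $\xi_i$. By the last line of~(\ref{eq:local}),
\[
(1-\eta)Q_i(\alpha)\le u_i-Y_i(\alpha)\le Q_i(\alpha).
\]
Take $\alpha=2^{-l}$ and $Z=2Y(\alpha)-Y(\alpha/2)$. We have $\Delta_i^l=2Q_i(\alpha)-Q_i(\alpha/2)$ and $Q_i(\alpha/2)\le Q_i(\alpha)\le\Delta_i^l$, which gives the second claim. By~(\ref{eq:neg}), $\nm{-Z}\le2\nm{Y(\alpha)}+\nm{Y(\alpha/2)}\le8C/\alpha$.
\end{proof}

\subsection{The Cost of Rescuing Sets Separately}

Fix $K'\subseteq K$. For $i\in A\subseteq K'$, let $\esc_A(i)$ be the probability that the walk started at $i$ either never visits $K'$ again or makes its next visit to $K'$ outside $A$.

\begin{lemma}\label{lem:sep}
Let $0\le l<m$. Suppose that $K'$ is partitioned so that $d_l(i,j)\ge\varepsilon$ whenever $i$ and $j$ lie in different parts. Let $A(i)$ be the part containing $i$. Then
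\[
\sum_{i\in K'}\Delta_i^l\,\esc_{A(i)}(i)\le40\lambda\varepsilon^{-2}2^mC.
\]
\end{lemma}
\begin{proof}
We omit the superscript $l$ and write $a_i=\esc_{A(i)}(i)$. The idea is that each passage between parts produces entropy, while the total entropy is limited by the injected cash.

\emph{Step 1: an identity for passages between parts.} List the visits of the walk to $K'$, including time zero. The \emph{first run} is the longest initial segment of this list that lies in one part. For $t\in K'$ and $j\in V$, let $\psi_t(j)$ be the probability that the first run of the walk from $j$ is nonempty and ends at $t$. Then $\sum_t\psi_t\le\one$. Conditioning on the first step gives
\[
\psi_t(j)=\begin{cases}(P\psi_t)(j)&\text{if }j\notin K',\\ (P\psi_t)(j)+a_t\I_{j=t}&\text{if }j\in A(t),\\0&\text{if }j\in K'\setminus A(t).\end{cases}
\]
Put $H_{it}=(P\psi_t)(i)$ for $i\in K'\setminus A(t)$, and $H_{it}=0$ for $i\in A(t)$. Then $\sum_tH_{it}\le a_i$. For every vector $F$,
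\begin{equation}\label{eq:run}
\psi_t^T\partial F=F^T(\psi_t-P\psi_t)=a_tF_t-\sum_{i\in K'}H_{it}F_i.
\end{equation}

\emph{Step 2: a logarithmic test function.} Take $Z$ from Lemma~\ref{lem:Z} and let $\kappa=(-\partial Z)^+$. That lemma and~(\ref{eq:local}) give, for $i\in K$,
\begin{equation}\label{eq:approx}
x_i-Z_i\le f_i+3\eta\Delta_i\ \text{ always},\qquad x_i-Z_i\ge f_i-3\eta\Delta_i\ \text{ when }f_i>0.
\end{equation}
Define
\[
g_t=\ln(1+\mu_t),\qquad\phi_t=(g_t+\E g_t)\,\I_{f_t>0},\qquad J_t=\E[(1+\mu_t)g_t].
\]
By~(\ref{eq:mu}), $0\le\phi_t\le2\lambda$. Moreover, $\phi_t$ is nonzero with probability at most $2^{-l}$. The vector $F=\E[\phi_t(x-Z)]$ therefore satisfies
\[
\partial F\le2\lambda(\bar c+2^{-l}\kappa).
\]
The entries on the right sum to at most $2\lambda(2C+8C)=20\lambda C$. By~(\ref{eq:approx}),
\[
F_t\ge\bar f_tJ_t-6\lambda\eta\Delta_t,\qquad F_i\le\bar f_i\,\E[(1+\mu_i)g_t]+6\lambda\eta\Delta_i\quad(i\in K').
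\]
Substitute these bounds in~(\ref{eq:run}) and sum over $t\in K'$. We obtain
\begin{equation}\label{eq:entropy}
\sum_ia_i\bar f_iJ_i-\sum_{i,t}H_{it}\bar f_i\,\E[(1+\mu_i)g_t]\le20\lambda C+12\lambda\eta\sum_ia_i\Delta_i.
\end{equation}

\emph{Step 3: entropy production.} The probability densities $(1+\mu_i)/2$ and $(1+\mu_t)/2$ are at $L^1$ distance $d_l(i,t)$. Pinsker's inequality gives
\[
J_i-\E[(1+\mu_i)g_t]=\E\Big[(1+\mu_i)\ln\frac{1+\mu_i}{1+\mu_t}\Big]\ge d_l(i,t)^2,
\]
which is at least $\varepsilon^2$ whenever $H_{it}>0$. Jensen's inequality gives $J_i\ge2\ln2>\varepsilon^2$. Hence the double sum in~(\ref{eq:entropy}) is at most $\sum_ia_i\bar f_i(J_i-\varepsilon^2)$. The left side of~(\ref{eq:entropy}) is thus at least
\[
\varepsilon^2\sum_ia_i\bar f_i\ge\varepsilon^22^{-m}\sum_ia_i\Delta_i.
\]
Since $12\lambda\eta\le\varepsilon^22^{-m}/2$, the lemma follows.
\end{proof}

We now show how to complete a partial rescue. For $B\subseteq K'$, let $\chi_B(j)$ be the probability that the walk from $j$ visits $K'$ and that its first visit, including time zero, is in $B$.

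\begin{lemma}\label{lem:patch}
If $B\subseteq K'$ and $0\le z\le X$, then
\[
R(B)\le2\nm z+\sum_{i\in B}(u_i-z_i)\,\esc_B(i)+\chi_B^T(-\partial X)^+.
\]
\end{lemma}
\begin{proof}
Put $b=X-z$ and $\kappa=(-\partial b)^+$, so that $\kappa\le(-\partial X)^++(\partial z)^+$. By Tarski's fixed point theorem there is a vector $v$ with $0\le v\le b$ such that
\[
v=b\ \text{ on }B,\qquad v=0\ \text{ on }K'\setminus B,\qquad v=\min\{b,P^Tv\}\ \text{ outside }K'.
\]
Outside $B$ we have $\partial v\le0$. Since $P^Tv\le P^Tb$, we have $\partial v+\kappa\ge0$ on $B$ and outside $K'$. The vector $\chi_B$ equals one on $B$ and zero on $K'\setminus B$. Therefore
\[
\nm v\le\chi_B^T(\partial v+\kappa)=v^T(\chi_B-P\chi_B)+\chi_B^T\kappa=\sum_{i\in B}b_i\,\esc_B(i)+\chi_B^T\kappa.
\]
The last equality uses $\chi_B=P\chi_B$ outside $K'$. By~(\ref{eq:X}), the vector $z+v$ lies between $0$ and $u$ and equals $u$ on $B$. Thus $R(B)\le\nm z+\nm v$, and the bound on $\kappa$ finishes the proof.
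\end{proof}

\subsection{One Round}

We use the following ball-growing procedure on a subset of $K$, with a pseudometric $d$ and a starting radius $\rho$. Choose a remaining bank $t$ as a center. Let $B_j$ be the set of remaining banks within distance $\rho+j\varepsilon$ of $t$. Since $2^\lambda>|K|$, some $0\le j<\lambda$ has $|B_{j+1}|\le2|B_j|$. Output $B_j$, delete $B_{j+1}$, and repeat until no bank remains.

The output sets cover at least half of the input, and each lies within distance $\rho+1/24$ of its center. Different sets are more than $\varepsilon$ apart, and different centers are more than $\rho$ apart.

For $0\le l<m$, call $i\in K$ \emph{$l$-heavy} if its ball $\{j\in K:d_l(i,j)\le1/24\}$ contains at least $k$ banks.

\medskip\noindent{\bf Rounding algorithm:}
\begin{enumerate}
\item Solve the relaxation of Section~\ref{sec:relax}, and choose $m$ and $K$.
\item If $m=0$, return $K$. If some bank is $(m-1)$-heavy, return its ball.
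\item Assign to each $i\in K$ the first level in $\{0,\dots,m-1\}$ at which it is not heavy. Let $l$ be the most frequent level, and let $K_1$ be the set of banks assigned to it.
\item Grow balls in $K_1$ with $d_{l-1}$ and $\rho=1/12$. Call the output sets \emph{clusters}.
\item Grow balls in the union of the clusters with $d_l$ and $\rho=0$. Call the output sets \emph{groups}, and let $K'$ be their union.
\item Within each cluster, merge its nonempty intersections with the groups, one at a time, into \emph{bins}. Start a new bin whenever the current one reaches size $k$ or more.
\item Return the bin $B$ that minimizes $R(B)/|B|$.
\end{enumerate}

\begin{lemma}\label{lem:round}
If some $k$ banks of $U$ can be rescued with $C$, the rounding algorithm returns in polynomial time a nonempty set $B\subseteq U$ with
\[
R(B)\le O(\lambda^5)\,C\,\frac{\min\{|B|,k\}}k.
\]
\end{lemma}
\begin{proof}
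The algorithm uses only linear programming and rational arithmetic on polynomially many numbers. Suppose that it stops in Step~2. Lemma~\ref{lem:ball} at level $m-1$ gives $R(B)\le16C$, because $\Delta^m=0$ on $K$. Also $|B|\ge k/(4\lambda)$, by~(\ref{eq:bucket}) or by heaviness. The claim follows in this case.

Otherwise $|K'|\ge|K_1|/4\ge|K|/(4\lambda)$. No center of a group is $l$-heavy. So every group has fewer than $k$ banks, and every bin has fewer than $2k$.

If $l=0$ there is one cluster. If $l\ge1$, the centers of the clusters are $(l-1)$-heavy and more than $1/12$ apart. Their balls of radius $1/24$ in $K$ are disjoint, so there are at most $|K|/k$ clusters. Each cluster has at most one bin of size less than $k$. By~(\ref{eq:bucket}), the number of bins is at most $1+2|K|/k\le6\lambda|K|/k$.

Each cluster has $d_{l-1}$-radius at most $1/8$. Lemma~\ref{lem:ball} gives a vector $z$ with $u_i-z_i\le\Delta_i^l$ throughout the cluster. By Lemma~\ref{lem:patch}, each of its bins satisfies
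\begin{equation}\label{eq:bin}
R(B)\le32C+\sum_{i\in B}\Delta_i^l\,\esc_B(i)+\chi_B^T(-\partial X)^+.
\end{equation}

We sum~(\ref{eq:bin}) over all bins. For $i\in B$, let $A_1$ be the group of $i$, and let $A_2$ be the intersection of its cluster with $K'$. Since $A_1\cap A_2\subseteq B$,
\[
\esc_B(i)\le\esc_{A_1}(i)+\esc_{A_2}(i).
\]
If $l=0$, then $A_1\subseteq B$ and the second term can be dropped. Apply Lemma~\ref{lem:sep} to the groups at level $l$. If $l\ge1$, apply it also to the clusters at level $l-1$, and use $\Delta^l\le\Delta^{l-1}$. The middle terms of~(\ref{eq:bin}) then total at most $80\lambda\varepsilon^{-2}2^mC$.

Since $\sum_B\chi_B\le\one$, the last terms total at most $\nm{-X}\le2^{m+4}C$, by~(\ref{eq:neg}) and~(\ref{eq:X}). Using~(\ref{eq:bucket}) once more,
\[
\sum_BR(B)=O(\lambda^4)\,\frac{C|K|}k,\qquad\sum_B|B|\ge\frac{|K|}{4\lambda}.
\]
The returned bin therefore has $R(B)=O(\lambda^5)\,C|B|/k$. Finally, $|B|\le2\min\{|B|,k\}$.
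\end{proof}

\subsection{The Complete Algorithm}

\noindent{\bf Algorithm for a budget $C>0$ and a target of $D$ defaults:}
\begin{enumerate}
\item Let $c$ be the injection of Theorem~\ref{thm:lp} with $\delta=1$. Let $U$ be the set of banks that it leaves in default.
\item If $|U|\le D$, return $c$.
\item Run the rounding algorithm on the original network with this $U$ and $k=|U|-D$. If the relaxation is infeasible, report failure. Otherwise let $B$ be the output.
\item Add to $c$ a cheapest injection that rescues $B$, remove $B$ from $U$, and go to Step~2.
\end{enumerate}

\begin{thm}\label{thm:main}
Assume proportional payments and no bankruptcy costs, and let $L$ and $e$ be given. There are deterministic polynomial-time algorithms with the following guarantees, where the implied constants are absolute.
\begin{enumerate}
\item[(a)] Given $C$, find an injection that leaves at most $N_d^*(C)$ defaults and totals at most $O(\log^6(N_d^*(C)+2))\,C$.
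\item[(b)] Given $D$, find an injection that leaves at most $D$ defaults and totals at most $O(\log^6(D+2))\,C^*(D)$.
\end{enumerate}
\end{thm}
\begin{proof}
The algorithm above makes at most $n$ rounds, and any injection it returns leaves at most $D$ defaults. Suppose that $C\ge C^*(D)$. Step~1 spends at most $2C$ and leaves $|U|\le2D$. So $\lambda=O(\log(D+2))$ and $k\le D$ in every round. An optimal injection rescues at least $|U|-D$ banks of any $U\subseteq V$. Hence Lemma~\ref{lem:round} applies in every round, and the algorithm does not fail.

A round lowers $k$ by $|B|$. The ratios $\min\{|B|,k\}/k$ therefore sum to at most $1+1/2+\dots+1/D$. The total injection is at most $\beta(D)C$, where $\beta(D)=\beta_0\lceil\log_2(D+2)\rceil^6$ for an absolute constant $\beta_0$.

For (a), the case $C=0$ is trivial. Otherwise try $D=0,1,\dots,n$, and accept the first run that returns an injection of at most $\beta(D)C$. This happens for some $D\le N_d^*(C)$.

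For (b), return zero if $n\le D$. Otherwise $C^*(D)$ lies between $\min_iR(\{i\})$ and $R(V)$, which are positive rationals of polynomial bit length. Start with $C$ equal to the first, double it until it reaches or exceeds the second, and keep the cheapest output. One of the runs has $C^*(D)\le C\le2C^*(D)$.
\end{proof}

Problem~III of~\cite{LLPP} minimizes $w^T(\bar p-p)+\sum_is_i\I_{p_i<\bar p_i}$ subject to the budget $C$, where $w,s>0$.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, let the weights $s_i$ be positive integers. In time polynomial in the input size and $\one^Ts$, one can find an injection of $O(\log^6(\one^Ts+2))\,C$ whose objective in Problem~III is at most the optimum for the budget $C$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:chain} and Theorem~\ref{thm:main}(a), we can make the second term no larger than its minimum under the budget $C$. Add the injection of at most $C$ that minimizes the first term, which is found by linear programming~\cite[Theorem~1]{LLPP}. Both terms are nonincreasing in the injection.
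\end{proof}

\section{Lower Bounds}\label{sec:hard}

All networks in this section are acyclic and have $e=0$. Each bank pays the smaller of its debt and its receipts, including injected cash, and retains the rest. The amounts retained add up to the total injection. One bank, the \emph{sink}, has no debts. We write QP for the class of problems solvable in deterministic quasi-polynomial time.

\subsection{A Nearly Logarithmic Overhead is Necessary}

We use the following theorem of Petrank~\cite{Pe}. For some constant $\gamma\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $2\gamma$ of the edges monochromatic. We call graphs of the second kind \emph{far}.

Take a graph with $M$ edges and no isolated vertices, and let $\nu(v)=\deg(v)/(2M)$. A random \emph{test} $\tau$ is an ordered pair of vertices $(v,v')$ of one of two types, each chosen with probability $1/2$. An \emph{edge test} is a uniformly random oriented edge. A \emph{free test} consists of two independent samples from $\nu$. An \emph{answer} is a pair of colors $(b,b')$, which must be distinct for an edge test.

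We repeat the test $r$ times independently. From now on $\tau$, $a$, $v$ and $b$ denote $r$-tuples of tests, answers, vertices and colors, and $\nu$ denotes the product measure. Choosing one of the two sides in each coordinate turns $(\tau,a)$ into a pair $(v,b)$. For every fixed choice of sides, $v$ has law $\nu$. For a function $\varphi(v,b)$, let $(\mathcal A\varphi)(\tau,a)$ be its average over the $2^r$ choices.

\begin{lemma}\label{lem:ineq}
There are constants $q\ge2$ and $\theta<1$, depending only on $\gamma$, such that for every far graph, every $r\geq1$ and every $\varphi\ge0$,
\[
\E_\tau\sum_a(\mathcal A\varphi)(\tau,a)^q\le\theta^r\,\E_{v\sim\nu}\Big(\sum_b\varphi(v,b)\Big)^q.
\]
\end{lemma}
The proof is in Appendix~\ref{app:ineq}.

\begin{thm}\label{thm:lower}
Assume proportional payments and no bankruptcy costs. Suppose that a polynomial-time algorithm, on all acyclic networks with $e=0$, either attains at most $N_d^*(C)$ defaults with cash $\beta C$, or approximates Problem~II-capital within the factor $\beta$. If $\beta$ is constant, then $\mathrm P=\mathrm{NP}$. If $\beta=(\log N)^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$, then $\mathrm{NP}\subseteq\mathrm{QP}$.
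\end{thm}
\begin{proof}
Fix a depth $h\ge2$, and choose $r=O(\log h)$ with $h^{q-1}\theta^r\le1/2$. A \emph{module} has a scale $\omega>0$, an outlet, and three kinds of banks.
\begin{itemize}
\item An \emph{input bank} $(\tau,a)$ owes $\omega\Pr(\tau)2^{-r}$ for each choice of sides. The creditor is the resulting bank $(v,b)$.
\item A \emph{color bank} $(v,b)$ owes $\omega\nu(v)$ to bank $v$.
\item A \emph{vertex bank} $v$ owes $\omega\nu(v)$ to the outlet.
\end{itemize}
The network is a tree of modules with $h$ levels. The root has scale one, and its outlet is the sink. In a module of scale $\omega$ that is not on the last level, each input bank $(\tau,a)$ is the outlet of a child module of scale $\omega\Pr(\tau)$. The \emph{value} of an injection is the total debt of the color banks that it rescues.

\emph{If the graph is 3-colorable, one dollar achieves value $h$.} Fix a proper coloring. Call an input bank \emph{correct} if its answer agrees with the coloring. The root is \emph{active}, and so are the children of the correct input banks of active modules. On each level, the scales of the active modules sum to one. Pay the debts of the correct input banks in the active modules of the last level. This costs one dollar. In an active module, the correctly colored bank $(v,b)$ then receives exactly $\omega\nu(v)$ for each $v$, and the outlet receives $\omega$. By induction this holds on all levels, and each level contributes one to the value.

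\emph{If the graph is far, an injection of total $C'$ has value at most $5C'$.} A vertex bank with $j\ge1$ rescued color banks retains at least $(j-1)\omega\nu(v)$. We may therefore count only one rescued color bank for each vertex bank, at a total loss of at most $C'$.

In one module, let $\varphi$ be the indicator of the counted color banks. Let $W$ be their total debt, so that $W=\omega\E_v(\sum_b\varphi(v,b))^q$. Let $c_0$ be the cash injected directly into them. Write the payment of input bank $(\tau,a)$ as $\omega\Pr(\tau)f(\tau,a)$, where $0\le f\le1$, and let $I$ be the sum of these payments. Distinguishing whether $\mathcal A\varphi\le1/h$ gives $f\cdot\mathcal A\varphi\le f/h+h^{q-1}(\mathcal A\varphi)^q$. By Lemma~\ref{lem:ineq},
\[
W\le c_0+\omega\,\E_\tau\sum_af\cdot\mathcal A\varphi\le c_0+\frac Ih+h^{q-1}\theta^rW.
\]
Thus $W\le2c_0+2I/h$. The amounts $c_0$ sum to at most $C'$. On each level the amounts $I$ also sum to at most $C'$. Indeed, these payments leave the set formed by the input banks of that level and all deeper modules, and no debts enter that set. Summing over all modules bounds the value by $C'+2C'+2C'$.

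\emph{From value to the number of banks.} Let $Q$ be $(8M^2)^{rh}$ times the current number of banks. Then $Q$ times the debt of any color bank is an integer. Replace each color bank by a chain of that length. The new network has $N=M^{O(h\log h)}$ banks. If the graph is 3-colorable, one dollar rescues at least $hQ$ of them. If it is far, Lemma~\ref{lem:chain} shows that $\beta$ dollars rescue at most $(5\beta+1)Q$.

Run the assumed algorithm with $C=1$, or with $D=|V|-hQ$. It distinguishes the two cases whenever $5\beta+1<h$. For constant $\beta$, a constant $h$ suffices. For the second claim take $h=\lceil(\log M)^{1/\epsilon}\rceil$. Then $N$ is quasi-polynomial in $M$ and $\log N=O(h^{1+\epsilon}\log h)$, so $(\log N)^{1-\epsilon}=o(h)$.
\end{proof}

The same instances show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm rescues even a constant fraction of the optimal number of banks with a constant multiple of the budget.

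\subsection{Hardness with an Exact Budget}

A \emph{label cover} instance is a biregular bipartite graph with sides $\mathcal U,\mathcal W$, label sets $\Sigma,\Sigma'$, and a map $\pi_{vw}:\Sigma\to\Sigma'$ for each edge $vw$. A labeling satisfies the edge if $\pi_{vw}$ sends the label of $v\in\mathcal U$ to that of $w\in\mathcal W$. The PCP theorem and parallel repetition give a constant $\theta_0<1$ with the following property~\cite{Raz,Fe}. For every $r$, a 3SAT formula of size $M$ can be transformed into a label cover instance in time $M^{O(r)}$. All edges can be satisfied if the formula is satisfiable, and at most a fraction $\theta_0^r$ otherwise.

\begin{thm}\label{thm:exact}
Assume proportional payments and no bankruptcy costs, and require the injection to total at most $C$. Even on acyclic networks with $e=0$, Problem~II has no polynomial-time approximation within a constant factor unless $\mathrm P=\mathrm{NP}$. For fixed $\epsilon\in(0,1)$, it has none within $2^{(\log N)^{1-\epsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.
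\end{thm}
\begin{proof}
Let $d$ be the degree on the side $\mathcal U$, and let $\rho$ be a positive integer. For each edge $vw$ and each $a\in\Sigma$, bank $(w,\pi_{vw}(a))$ owes \$1 to bank $(v,a)$. Bank $(v,a)$ owes $d$ to bank $v$, and bank $v$ owes $d(|\Sigma|-1)$ to the sink. The budget is $C=|\mathcal U|d(|\Sigma|-1)$. Using Lemma~\ref{lem:chain}, give weight $|\mathcal U|$ to each bank $(w,b)$, weight $|\mathcal W|$ to each bank $(v,a)$, and weight $\rho|\mathcal U||\mathcal W|+1$ to each bank $v$.

Suppose that a labeling $\sigma$ satisfies all edges. Pay the debts of all banks $(w,b)$ with $b\ne\sigma(w)$. Bring the receipts of all banks $(v,a)$ with $a\ne\sigma(v)$ up to $d$. The banks $(v,\sigma(v))$ receive nothing, so every bank $v$ receives exactly its debt. Only the sink retains cash, and hence the cost is $C$. The defaults weigh at most $2|\mathcal U||\mathcal W|$.

Conversely, suppose that an injection of at most $C$ leaves defaults of weight at most $\rho|\mathcal U||\mathcal W|$. Let $S_v$ and $S_w$ be the sets of labels whose banks default. Their average size on each side is at most $\rho$. Every bank $v$ pays in full, so the sink receives $C$ and no other bank retains cash. Hence, for each $v$, the banks $(v,a)$ together leave at least $d$ unpaid. The unpaid debt of $(v,a)$ is at most the number of its defaulting debtors. Therefore
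\[
\sum_{a\in S_v}\big|\{w\sim v:\ \pi_{vw}(a)\in S_w\}\big|\ge d.
\]
Give each $v$ the label $a_v$ with the largest term. At least half of the vertices $v$ have $|S_v|\le2\rho$, so $\pi_{vw}(a_v)\in S_w$ on at least a fraction $1/(4\rho)$ of the edges. At most a fraction $1/(8\rho)$ of the edges have $|S_w|>8\rho^2$. Giving each $w$ a random label from $S_w$, when this set is nonempty, satisfies an expected fraction of at least $1/(64\rho^3)$.

If $64\rho^3\theta_0^r<1$, an approximation within $\rho/2$ therefore decides satisfiability. For large $r$ we can take $\rho=2^{\Theta(r)}$, while $N=M^{O(r)}$. A large constant $r$ proves the first claim, and $r=\lceil(\log M)^{1/\epsilon}\rceil$ proves the second.
\end{proof}

\section{Conclusions}

Under proportional payments without bankruptcy costs, a polylogarithmic multiple of the budget is enough to match the optimal number of defaults in polynomial time, on every network. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the best exponent of $\log N$ in this overhead lies between one and six. We have not determined it.

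The main algorithm solves a very large linear program, and we do not claim that it is practical. The program of Section~\ref{sec:lp} has only $O(n^2)$ variables and is the more natural candidate for implementation. It remains open whether Theorem~\ref{thm:main} extends to cash that must be allocated before random external assets are revealed.

\appendix
\section{Proof of Lemma~\ref{lem:ineq}}\label{app:ineq}

First let $r=1$, and fix the sums $t(v)=\sum_b\varphi(v,b)$. The left side is convex in $\varphi$. We may therefore assume that $\varphi(v,\cdot)$ is concentrated on one color $\sigma(v)$.

For a test $(v,v')$, write $t=t(v)$ and $t'=t(v')$. Call the test \emph{bad} if it is an edge test with $\sigma(v)=\sigma(v')$, and \emph{good} otherwise. Since the graph is far, a test is bad with probability at least $\gamma$. The answer $(\sigma(v),\sigma(v'))$ exists only for good tests, and it contributes $((t+t')/2)^q$. At most two answers agree with $\sigma$ on the first side only, and each contributes $(t/2)^q$. The same holds for the second side. All other answers contribute zero.

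Put $z=t^{q/2}$ and $z'=(t')^{q/2}$. By convexity, the left side is at most
\[
\tfrac14\E[\I_{\rm good}(z+z')^2]+2^{2-q}\E z^2
=(1+2^{2-q})\E z^2-\tfrac14\E(z-z')^2-\tfrac14\E[\I_{\rm bad}(z+z')^2].
\]
Let $\bar z$ and $s^2$ be the mean and variance of $z$. The free tests give $\E(z-z')^2\ge s^2$. The inequality $z^2\ge\bar z^2/2-(z-\bar z)^2$ gives
\[
\E[\I_{\rm bad}(z+z')^2]\ge\E[\I_{\rm bad}z^2]\ge(\gamma\bar z^2/2-s^2)^+.
\]
The two subtracted terms thus total at least $\frac14\max\{s^2,\gamma\bar z^2/2\}\ge\frac\gamma{16}\E z^2$. Choose $q$ with $2^{2-q}\le\gamma/32$. Since $\E z^2=\E t^q$, the claim for $r=1$ holds with $\theta=1-\gamma/32$.

For $r>1$, the operator $\mathcal A$ is the tensor product of the one-coordinate operators. Fix the tests and answers in coordinates $2,\dots,r$, and apply the case $r=1$ in the first coordinate. This yields a factor $\theta$ and replaces $\varphi$ by $\sum_{b_1}\varphi$, with an expectation over $v_1$ outside the $q$-th power. For each $v_1$, apply the induction hypothesis in the remaining coordinates.\qed

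\begin{thebibliography}{99}
\bibitem{Aw} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32(4), 1985.
\bibitem{BFK} N.~Bansal, U.~Feige, R.~Krauthgamer, K.~Makarychev, V.~Nagarajan, J.~Naor, and R.~Schwartz. Min-max graph partitioning and small set expansion. arXiv:1110.4319, 2011.
\bibitem{CMM} L.~Cohen, Y.~Mansour, and M.~Moshkovitz. Finding safe zones of Markov decision processes policies. In \emph{NeurIPS}, 2023.
\bibitem{DS} I.~Dinur and D.~Steurer. Analytical approach to parallel repetition. In \emph{STOC}, 2014.
\bibitem{EW} B.~Egressy and R.~Wattenhofer. Bailouts in financial networks. arXiv:2106.12315, 2021.
\bibitem{EN} L.~Eisenberg and T.~H. Noe. Systemic risk in financial systems. \emph{Management Science}, 47(2), 2001.
\bibitem{Fe} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.
\bibitem{HKPS} A.~Hayrapetyan, D.~Kempe, M.~P\'al, and Z.~Svitkina. Unbalanced graph cuts. In \emph{ESA}, 2005.
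\bibitem{JP} M.~O. Jackson and A.~Pernoud. Credit freezes, equilibrium multiplicity, and optimal bailouts in financial networks. arXiv:2012.12861, 2020.
\bibitem{KKZ} P.~Kanellopoulos, M.~Kyropoulou, and H.~Zhou. Optimal bailouts and strategic debt forgiveness in financial networks. arXiv:2202.10986, 2022.
\bibitem{LLPP} Z.~Li, X.~Lin, B.~Peleato-Inarrea, and I.~Pollak. Optimal monitoring and mitigation of systemic risk in financial networks. arXiv:1410.2570, 2014.
\bibitem{LP} Z.~Li and I.~Pollak. Sparsifying defaults: Optimal bailout policies for financial networks in distress. arXiv:1209.3982, 2012.
\bibitem{PK} M.~Papachristou and J.~Kleinberg. Allocating stimulus checks in times of crisis. arXiv:2106.07560, 2021.
\bibitem{Pe} E.~Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity}, 4, 1994.
\bibitem{Ra} H.~R\"acke. Optimal hierarchical decompositions for congestion minimization in networks. In \emph{STOC}, 2008.
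\bibitem{RST} P.~Raghavendra, D.~Steurer, and P.~Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. In \emph{STOC}, 2010.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.
\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Computing}, 27(3), 1998.
\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Conditional value-at-risk for general loss distributions. \emph{J. Banking and Finance}, 26(7), 2002.
\bibitem{SA} H.~D. Sherali and W.~P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Mathematics}, 3(3), 1990.
\bibitem{XA} W.~Xie and S.~Ahmed. Bicriteria approximation of chance-constrained covering problems. \emph{Operations Research}, 68(2), 2020.
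\end{thebibliography}

\end{document}
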